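# How many group tests does a whole epidemic cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daily group testing can find every new infection as quickly as testing everyone individually. The number of tests needed on one day has been studied closely, but a testing program must run until the outbreak ends. How many tests does it need in total, if it may never make a mistake?

Adding up the known daily bounds gives $O(N\log N)$ for $N$ individuals. We show that the true answer depends on the contact structure. In the discrete-time SIR stochastic block model, $O(N\sqrt{\log N})$ tests suffice for all parameter values, and this is tight. For epidemics of expected duration at most $N/\ln^2N$ days, the worst case is $\Theta(N\log^{3/4}N)$ on symmetric contact networks and $\Theta(N\log N)$ on directed ones. For a well-mixed population we also find the leading constants. A fixed reproduction number above one costs $\Theta(N\log\log N)$ tests, whereas a barely supercritical epidemic, which infects only $o(N)$ individuals, can cost $4.3\,N\sqrt{\ln N}$.

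## I. Introduction

Testing a population every day and isolating the infected is an effective but expensive way to control a disease. Srinivasavaradhan, Nikolopoulos, Fragouli and Diggavi [1] showed how pooling reduces the expense. Once the earlier infections are known, the next ones are independent with known priors. Each day is therefore a static nonadaptive group testing problem, and [1] finds the order of its cost under conditions on the model parameters.

This leaves the question of the total budget. The daily problems are generated by one epidemic, so they may be unable to all be hard. How expensive can the whole sequence be?

An individual whose risk on a given day is $p$ can be tested alone, or pooled at a cost of about $p\ln N/(\ln2)^2$ tests. An individual's daily risks add up to at most one in expectation, which gives a total of $O(N\log N)$. This bound is attained only if risk is spread thinly over about $\log N$ days. Our main conclusion is that symmetric transmission forbids this, and that the block structure restricts it further.

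| Contact structure | Total number of tests | Reference |
|---|---|---|
| Directed networks, worst case | $\Theta(N\log N)$ | Theorem 1(i) |
| Symmetric networks, worst case | $\Theta(N\log^{3/4}N)$ | Theorem 1(ii) |
| Block model of [1], worst case | $\Theta(N\log^{1/2}N)$ | Theorems 2, 3(i) |
| Well mixed, fixed $R>1$ | $(c(R)+o(1))N\ln\ln N$ | Theorem 3(ii) |

The first two rows assume an expected duration of at most $N/\ln^2N$ days. The upper bounds use a standard polynomial-time design, and the lower bounds hold for all policies.

Section II discusses related work and Section III gives the setup. Section IV contains the results, Section V evaluates the constants, and Section VI concludes. Three lemmas are proved in the appendices.

## II. Related work

The closest work is [1], from which we take the model and the daily reduction. Its order-optimality theorem concerns one day. It assumes a bounded ratio of the transmission probabilities, together with conditions that keep the reproduction number under isolation below $0.6$. We need neither assumption, and we control the probability of an error on any day. Doger and Ulukus [2] study two-stage testing with quarantine in the same model, and Arasli and Ulukus [3] study disease control with a fixed daily capacity. We know of no earlier general bound on the total that improves on $O(N\log N)$.

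For static testing with identical priors, the sharp threshold is due to Coja-Oghlan et al. [4] and Bay, Price and Scarlett [5]. Non-identical priors are treated in [6]. Our daily design is a variant of the one in [7], and we claim no novelty for it.

Our contribution is the analysis across days, for which we borrow several classical ideas: the trifurcation count of Burton and Keane [8], the separation of local and global contacts of Ball, Mollison and Scalia-Tomba [9], Sellke's infection thresholds [10], and the double counting behind Little's law [11]. The near-critical epidemic curve in Theorem 3 goes back to Kermack and McKendrick [12].

## III. Preliminaries and problem formulation

We write $x\lesssim y$ if $x\le Ky$ for an absolute constant $K$, and "whp" for "with probability $1-o(1)$". Unless another value is specified,
$$L=\ln N/(\ln 2)^2 .$$

### A. Preliminary: a result from static group testing

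A test is positive exactly when its pool contains an infected individual. We use the following part of [5, Theorem 2.1].

**Lemma 1 ([5]).** *Let $n$ individuals be infected independently with probability $p\le1/2$, where $np\to\infty$. For fixed $\eta>0$, every nonadaptive design with fewer than $(1-\eta)\min\{n,\ np\ln(np)/(\ln2)^2\}$ tests has success probability $o(1)$.*

### B. Discrete-time SIR model

On day $0$, individuals are infected independently with probabilities $p_v^{(0)}$. On each later day, each non-isolated infected individual $u$ infects each susceptible $v$ independently with probability $q_{uv}$. The network is *symmetric* if $q_{uv}=q_{vu}$ for all $u,v$.

In the *block model* $(N,C,q_1,q_2,p_{\rm init})$ of [1], the population is split into communities of size $C$. Here $p_v^{(0)}=p_{\rm init}$, and $q_{uv}$ equals $q_1$ within a community and $q_2\le q_1$ between communities. All parameters may depend on $N$.

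The timing is that of [1]. Someone infected on day $t$ is sampled on the morning of day $t+1$, before recovery is possible, and transmits during that day. The results arrive on the morning of day $t+2$, when those identified are isolated. We call these tests *round $t$*.

### C. The total cost problem

A *policy* knows the model. In each round it chooses a nonadaptive design from the earlier results, and then declares a set of individuals. It *tracks* the epidemic if whp, for every $t$, the set declared in round $t$ is exactly the set infected on day $t$. Its *cost* is the expected total number of tests.

Until the first error, each infected individual transmits for exactly one day, so recovery plays no role. All notation refers to this error-free process:

- $A_t$ is the set infected by day $t$, and $A_t=\emptyset$ for $t<0$.
- $I_t=|A_t\setminus A_{t-1}|$ and $Z_t=|A_t|/N$.
- $D$ is the number of days with $I_t>0$.
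- $p_v^{(t)}=1-\prod_{u\in A_{t-1}\setminus A_{t-2}}(1-q_{uv})$ is the prior of a susceptible $v$ on day $t\ge1$.

Given the past, the infections of day $t$ are independent with these priors. For any $1\le L\le N$, define the daily and total *load*
$$F_t=\sum_{v\notin A_{t-1}}\min\{1,Lp_v^{(t)}\},\qquad \Phi=\sum_{t\ge0}F_t .$$
We will use
$$\mathbb E\Phi\le LN\,\mathbb EZ_\infty,\qquad F_t\lesssim \mathbb E\big[\min\{N,LI_t\}\mid \text{past}\big].\tag{1}$$
To see this, let $k=\mathbb E[I_t\mid\text{past}]$, so that $F_t\le\min\{N,Lk\}$. This gives the first bound. The second follows from $\min\{N,LI_t\}\ge N(1-e^{-LI_t/N})$ and $\mathbb E[e^{-LI_t/N}\mid\text{past}]\le e^{-Lk/(2N)}$.

## IV. Main results

We proceed in four steps.

- We relate the cost of tracking to the load.
- We bound the load on symmetric networks by counting branch points in a forest.
- We improve the bound for the block model.
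- We compute the cost for a well-mixed population, which shows that the block model bound is tight.

### A. From load to tests

**Lemma 2.** *On every network there is a policy with error probability $O(1/N)$ and cost $\lesssim\mathbb E\Phi+\mathbb ED\,\ln^2N+N$.*

*Proof.* In each round, test alone every individual whose prior is at least $1/L$. Let $k$ be the sum of the remaining priors, and fix $\eta\in(0,1]$. By the Chernoff bound, at most $k^+=(1+\eta)k+O_\eta(\ln N)$ of the remaining individuals are infected, except with probability $N^{-3}$.

Assign these individuals independently and uniformly to $\lceil k^+/\ln2\rceil+1$ pools, and repeat this $\Delta$ times. Declare those whose pools are all positive. In each repetition, a healthy individual's pool is negative with probability at least $1/2$. The round therefore fails with probability at most $N^{-3}+N2^{-\Delta}$. For $\Delta\ge\log_2N$ it uses at most
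$$(1+\eta)\frac{\Delta}{\log_2N}F_t+O_\eta(\Delta\ln N)\tag{2}$$
tests.

Take $\eta=1$ and $\Delta=\lceil3\log_2N\rceil$. Test everyone alone whenever that is cheaper, and stop after a round that declares nobody. There are at most $N+1$ rounds, so the error probability is $O(1/N)$, and runs with an error contribute $O(N)$ to the cost. An error-free run has at most $D+1$ rounds. ∎

For the converse, fix $c>0$. Call day $t$ *eligible* if the past determines a set of $n_t\ge cN$ susceptible individuals with a common prior $p_t\in[\ln^{-3}N,\,1/2]$.

**Lemma 3.** *Fix $\eta>0$. A policy that tracks the epidemic whp uses at least $(1-\eta)n_t\min\{1,Lp_t\}$ tests in round $t$, simultaneously for all eligible days $t$.*

*Proof.* Consider the first eligible day on which the policy has made no earlier error and chooses fewer tests. Condition on the past and on the design, and reveal the status of everyone outside the set. Since $\ln(n_tp_t)\sim\ln N$, Lemma 1 shows that the round succeeds with probability $o(1)$. This is uniform over designs and eligible parameters, since otherwise some sequence of them would contradict Lemma 1. Hence the probability that such a day occurs and the policy never errs is $o(1)$. ∎

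### B. General contact networks

**Theorem 1.** *Consider networks with $\mathbb ED\le N/\ln^2N$.*

*(i) All of them can be tracked at cost $O(N\log N)$, and some require $\Omega(N\log N)$.*

*(ii) All symmetric ones can be tracked at cost $O(N\log^{3/4}N)$, and some symmetric ones require $\Omega(N\log^{3/4}N)$.*

The upper bound in (ii) rests on a deterministic fact. Let $G$ be a graph on $N$ vertices with a set $A_0$ of sources. Let $d$ denote distance from $A_0$ in $G$, and let $d_v$ denote distance from $A_0\setminus\{v\}$ in $G-v$. For an integer $m\ge1$, call $v$ an *$m$-fork* if it has three neighbors whose $d_v$-values are finite and differ pairwise by at least $4m$.

**Lemma 4.** *There are at most $N/m$ $m$-forks.*

*Proof.* Fix a breadth-first forest rooted at $A_0$. Let $v$ be a fork, with neighbors $u_1,u_2,u_3$ of $d_v$-values $t_1<t_2<t_3$.

For $i\in\{2,3\}$, let $x$ be one of the first $m$ vertices of a shortest path in $G-v$ from $u_i$ to the sources. Then
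$$d(x)\le d(v)+m\le t_1+1+m<d_v(x).$$
So $x$ is a descendant of $v$, at depth at most $m$ below it. The child $y$ of $v$ above $x$ is within distance $2m-2$ of $u_i$ in $G-v$, and hence $|d_v(y)-t_i|\le2m-2$. No child satisfies this for both $i=2$ and $i=3$. Thus the subtrees below $v$ split into two families, each with at least $m$ vertices.

A forest on $n$ vertices has at most $\max\{0,n/m-1\}$ vertices with this property. This follows by induction. The bound is superadditive over trees, and a root with families of sizes $n_1,n_2\ge m$ gives at most $1+(n_1/m-1)+(n_2/m-1)$. ∎

*Proof of Theorem 1.*

**Part (i).** The upper bound follows from (1) and Lemma 2. For the lower bound, take a directed path of $\lfloor L\rfloor$ individuals with sure transmission, and infect only its first member initially. Each path member infects each individual off the path with probability $1/L$, and those individuals infect nobody. Then $D\le L+1$. Whp, on each of $\lfloor L\rfloor$ days, at least $N/4$ susceptible individuals have prior $1/L$. Lemma 3 applies.

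**Part (ii), upper bound.** Include each edge $uv$ in $G$ independently with probability $q_{uv}$. Each pair has at most one opportunity for transmission, so we can realize the epidemic as $A_t=\{v:d(v)\le t\}$. Put $m=\lceil L^{3/4}\rceil$.

Fix $v$, and condition on $G-v$ and $A_0\setminus\{v\}$. For $t\ge1$, let $\pi_t$ be the probability that $v$ has a neighbor with $d_v=t-1$. These events are independent, and $p_v^{(t)}=\pi_t$ while $v$ is susceptible. Put
$$M=\sum_{t\ge1}\min\{1,L\pi_t\},\qquad \mu=\min\{M,L\}.$$
The conditional expected contribution of $v$ to $\Phi$ is at most $1+\mu$.

Suppose $\mu\ge40m$. Cut the days into five consecutive intervals, each contributing at least $M/5-1\ge M/10$ to $M$. Each interval has at least $4m$ days, and its $\pi_t$ sum to at least $\mu/(10L)$. If $v$ has neighbors in the first, third and fifth intervals, it is a fork. This has conditional probability at least $(1-e^{-\mu/(10L)})^3\gtrsim(\mu/L)^3$. Also $\mu\le\mu^3/m^2$. So, whatever the value of $\mu$,
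$$\mu\lesssim m+\frac{L^3}{m^2}\,\mathbb P(v\text{ is an }m\text{-fork}\mid G-v,\ A_0\setminus\{v\}).$$
Take expectations, sum over $v$ and use Lemma 4:
$$\mathbb E\Phi\lesssim Nm+NL^3/m^3\lesssim NL^{3/4}.$$
Lemma 2 gives the upper bound.

**Part (ii), lower bound.** Put $z=L^{-1/4}$, $r=\lfloor z^{-3}\rfloor$ and $P=\lfloor N/(2r)\rfloor$. Take $P$ disjoint paths of $r$ individuals, with sure transmission along each. The initial infections are one end of each path. The other $n\ge N/2$ individuals form the *bulk*. Set $q_{uv}=1-e^{-(1-z)/n}$ within the bulk, and $q_{uv}=1-e^{-z^2/(10n)}$ between the bulk and the paths.

In $G$, a bulk vertex has a path neighbor with probability at most $z^2/10$. Its component within the bulk has mean size at most $1/z$. By Markov's inequality, at most $zn$ bulk members are ever infected, with probability at least $0.9$.

Bulk members infected while the cumulative bulk count is at most $zn$ directly infect at most $Prz^3/10\le P/10$ path members in expectation. Hence, with probability at least $0.7$, the bulk count never exceeds $zn$ and at least $P/2$ paths receive no infection from the bulk. Each of these paths has a new infection on each of the days $0,\dots,r-1$.

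Write the bulk prior on day $t$ as $1-e^{-\lambda_t}$. On the event above, $cz^5\le\lambda_t\le2z$ for $1\le t\le r$, where $c>0$ is absolute. By the Chernoff bound, outside an event of probability $o(1)$, the number of bulk infections on each such day is at least $1-z$ times its conditional mean. Then, for $t<r$,
$$\lambda_{t+1}\ge(1-z)^3(1-e^{-\lambda_t})+cz^5\ge(1-4z)\lambda_t+cz^5 .$$
So $\lambda_t\gtrsim z^4=1/L$ for $1/z\le t\le r$, and Lemma 3 gives cost $\gtrsim Nr$.

After day $r$ only the subcritical bulk transmits. Hence $\mathbb ED\le r+O(z^{-1}\ln N)$, and the network satisfies the duration assumption. ∎

### C. The stochastic block model

**Theorem 2.** *For all $C$, $p_{\rm init}$ and $q_2\le q_1$, the block model can be tracked until extinction with error probability $O(1/N)$ and cost $O(N\sqrt{\log N})$. The implied constants are absolute.*

We will show that there is an absolute $\varepsilon_0>0$ such that, for $N^{-1/100}\le\varepsilon\le\varepsilon_0$ and the load defined with $L=\varepsilon^{-2}$,
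$$\mathbb E\Phi\lesssim N/\varepsilon,\qquad \mathbb ED\lesssim\varepsilon CN.\tag{3}$$
The idea is that the population-wide infection pressure crosses most of its range in $O(1/\varepsilon)$ days, and the other days carry little load. By continuity we may assume $q_1<1$ and $0<p_{\rm init}<1$.

**Local and global contacts.** Put
$$a=\ln\frac{1-q_2}{1-q_1},\quad b=-N\ln(1-q_2),\quad h=-\ln(1-p_{\rm init}),$$
$$\rho=aC,\qquad g=\min\{1,(\rho-1)_+\}.$$
Join each pair in the same community independently with probability $1-e^{-a}$. Call the components of this local graph *clusters*. Give every individual an independent $\mathrm{Exp}(1)$ threshold, and call it an *$H$-seed* if its threshold is at most $H$. Define the global pressure
$$H_t=h+bZ_t .$$
Let $A_0$ consist of the $h$-seeds. Obtain $A_{t+1}$ from $A_t$ by adding its local neighbors and all $H_t$-seeds. By memorylessness, this process has the priors of the block model.

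Fix an individual. Let $X$ be the size of its cluster and $d$ its local distance to the $H$-seeds. Define
$$\zeta(H)=\mathbb E(1-e^{-HX}),\qquad U(H)=\mathbb E[d+1;\ d<\infty],$$
$$Q(H)=\mathbb E(1-e^{-HX})^2=2\zeta(H)-\zeta(2H).$$
Let $\hat\zeta(H)$ be the fraction of individuals whose cluster contains an $H$-seed. Its mean is $\zeta(H)$.

Since $\zeta$ is concave and bounded, the equation $H_*=h+b\zeta(H_*)$ has a unique positive solution. Put
$$\beta=H_*/\zeta(H_*),\qquad \gamma=\max\{\beta,g,\varepsilon\},\qquad \delta=\varepsilon\gamma .$$
Note that $\beta\ge\max\{b,H_*,1/C\}$. Since $H_t=\beta Z_t+(\beta-b)(\zeta(H_*)-Z_t)$, we have
$$H_t\ge\min\{\beta Z_t,H_*\}.\tag{4}$$

The next three lemmas are proved in Appendices A–C.

**Lemma 5.** *$\operatorname{Var}\hat\zeta(H)\le(1+1/H)^2/N$.*

**Lemma 6.** *For $0<H\le H_*$, we have $U(H)\lesssim\gamma Q(H)/H$.*

In words, clusters that take long to infect also make $\zeta$ strongly concave.

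**Lemma 7.** *Suppose $\delta\le g^2/64$. If $J\subset[0,\infty)$ is a union of two intervals, each of length at most $2\delta$, then*
$$\mathbb E\sum_{t\ge0:\,H_t\in J}F_{t+1}\lesssim N\Big(1+\frac{\mathbb EZ_\infty}{\delta}+\frac{L\delta}{g}\Big).$$

*Proof of Theorem 2.* Let $\mathcal E$ be the event that $|\hat\zeta(H)-\zeta(H)|\le2\varepsilon^6$ for all $H\ge\varepsilon^2$. Apply Lemma 5 and Chebyshev's inequality on a grid along which $\zeta$ increases by $\varepsilon^6$. Monotonicity gives $\mathbb P(\mathcal E^c)\lesssim\varepsilon^{-22}/N\le\varepsilon^2$.

**Step 1: the final size.** The function $B(H)=\zeta(H)-H/\beta$ is concave, vanishes at $0$ and $H_*$, and satisfies $2B(H)-B(2H)=Q(H)$. Therefore
$$B(H)\ge\begin{cases}Q(H)/2,& H\le H_*/2,\\ (\delta/H_*)\,Q(H_*/2),& H_*/2\le H\le H_*-\delta.\end{cases}\tag{5}$$
Also $Q$ is increasing, $Q(\delta/2)\gtrsim\varepsilon^4$, and $\delta/H_*\ge\varepsilon$.

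Put $H_+=H_*+\delta$. If $H_*\ge\delta$, concavity gives $B(H_+)\le-(\delta/H_*)Q(H_*/2)$. Otherwise $B(H_+/2)\le0$, so $B(H_+)\le-Q(H_+/2)$. In both cases $B(H_+)\le-2\varepsilon^6$ for small $\varepsilon_0$.

On $\mathcal E$ it follows that $\hat\zeta(H_+)\le H_+/\beta$, and so $h+b\hat\zeta(H_+)\le H_+$. By induction on $t$, on $\mathcal E$,
$$H_t\le H_+,\qquad Z_t\le\hat\zeta(H_+)\le H_+/\beta .\tag{6}$$

A cluster is dominated by a Poisson$(\rho)$ branching process. So $\zeta(H)\le x$, where $x\in(0,1)$ solves $-\ln(1-x)=H+\rho x$. From $-\ln(1-x)\ge x+x^2/2$ we get
$$\zeta(H)\le2g+\sqrt{2H},$$
which is trivial when $g=1$. At $H_*=\beta\zeta(H_*)$ this gives $\zeta(H_*)\le4g+2\beta$. Hence $H_+\le7\gamma^2$ and $\zeta(H_+)\le6\gamma$. By (6),
$$\mathbb EZ_\infty\lesssim\gamma.\tag{7}$$

**Step 2: the pressure crosses its range quickly.** If $H_*\ge2\delta$, let
$$\mathcal W=\{t\ge0:\ H_t\ge\delta,\ \beta Z_t\le H_*-\delta\}.$$
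Otherwise let $\mathcal W=\emptyset$. We claim that
$$\mathbb E[\,|\mathcal W|;\ \mathcal E\,]\lesssim1/\varepsilon.\tag{8}$$

For $t\in\mathcal W$, put $K_t=\max\{\delta,\beta Z_t\}$. Then $K_t\le H_*-\delta$, and $K_t\le H_t$ by (4). Say that $v$ is *waiting* on day $t$ if $v\notin A_t$ but its cluster contains a $K_t$-seed. On $\mathcal E$, the fraction waiting is at least
$$\hat\zeta(K_t)-Z_t\ge B(K_t)-2\varepsilon^6\ge B(K_t)/2,$$
because (5) gives $B(K_t)\gtrsim\varepsilon^5$.

Fix $H=2^{-l}H_*>\delta/2$ with $l\ge1$, and consider the days of $\mathcal W$ with $K_t\in[H,2H)$. We bound the number of these days on which a given $v$ waits.

- If its cluster contains an $H$-seed, that seed is infected within one day of the first such day. So $v$ waits on at most $d+1$ days, and this case contributes at most $U(H)$ in expectation.
- Otherwise $v$ waits only if the member $u$ of its cluster with the least threshold has threshold in $(H,2H)$. It then waits on at most $\operatorname{dist}(u,v)+1$ days. Given the graph, a particular $u$ plays this role with probability at most $(e^{-H}-e^{-2H})e^{-(X-1)H}$. This is at most the probability that $u$ is the only $H$-seed of the cluster. So this case also contributes at most $U(H)$.

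By Lemma 6, the expected total waiting per individual is $\lesssim\gamma Q(H)/H$. Divide by the lower bound on the fraction waiting, using (5). The expected number of these days on $\mathcal E$ is $\lesssim\gamma/H$ for $l\ge2$, and $\lesssim\gamma/\delta$ for $l=1$. The sum over $l$ is $\lesssim\gamma/\delta=1/\varepsilon$, which proves (8).

**Step 3: the other days.** On $\mathcal E$, all but $3\delta N/\beta$ infections occur on at most $|\mathcal W|+1$ days. If $H_*<2\delta$, this follows from (6). Otherwise, by (4), at most $\delta N/\beta$ infections occur on days with $H_t<\delta$. By (6), at most $2\delta N/\beta$ occur after the first day with $\beta Z_t>H_*-\delta$.

Since $\delta/\beta\le\varepsilon C$, this and (8) prove the duration bound in (3). For the load there are three cases.

- If $\gamma\le64\varepsilon$, then (1) and (7) give $\mathbb E\Phi\lesssim LN\varepsilon=N/\varepsilon$.
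- If $\gamma=\beta$, then $\sum_t\min\{N,LI_t\}\le N(|\mathcal W|+1)+3\varepsilon LN$ on $\mathcal E$. The sum is always at most $LN$. Apply (1) and (8).
- If $\gamma=g>64\varepsilon$, take $J=[0,\delta]\cup[(H_*-\delta)_+,H_+]$. By Lemma 7 and (7), the days $t+1$ with $H_t\in J$ contribute $\lesssim N/\varepsilon$. On $\mathcal E$, every $t$ with $H_t\notin J$ lies in $\mathcal W$, by (4) and (6). Since $H_t$ is known before day $t+1$, (1) bounds the contribution of these days by a constant times $N\,\mathbb E[|\mathcal W|;\mathcal E]+LN\,\mathbb P(\mathcal E^c)\lesssim N/\varepsilon$. Day $0$ contributes at most $N$.

This proves (3).

**Step 4: the duration.** If $C\le N^{1/200}$, take $\varepsilon=N^{-1/100}$ in (3).

Otherwise use the load with $L=N^{1/300}$. At most $LN/C$ infections occur in communities that start the day with at most $L$ susceptible members. A community with $S>L$ susceptible members and prior $p$ has a new infection with probability at most $\min\{1,Sp\}\le S\min\{1,Lp\}/L$. Hence $\mathbb ED\le LN/C+\mathbb E\Phi/L$. In both cases
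$$\mathbb ED\lesssim N^{1-1/600}.\tag{9}$$
Finally, return to $L=\ln N/(\ln2)^2$ and combine (3), (9) and Lemma 2. ∎

### D. Exact cost in a well-mixed population

Define $\psi(x)=x$ for $0<x\le1$, and $\psi(\cosh u)=u/\cosh u+e^{-u}$ for $u\ge0$.

**Theorem 3.** *Let $q_1=q_2=1-e^{-R/N}$ and $p_{\rm init}=N^{-\alpha}$, with $\alpha\in(0,1/2)$ fixed. Tracking is possible at cost $(1+o(1))T^*$ and requires cost $(1-o(1))T^*$, where $T^*$ is as follows.*

*(i) If $R=1+x\sqrt{2/L}$ with $x>0$ fixed, then*
$$T^*=\frac{2\sqrt2}{\ln2}\,\psi(x)\,N\sqrt{\ln N}.$$

*(ii) If $R>1$ is fixed and $s\in(0,1)$ solves $s=e^{-R(1-s)}$, then $T^*=c(R)N\ln\ln N$, where*
$$c(R)=\frac1{\ln R}+\frac{s}{\ln(1/(Rs))}.$$

*Proof.* Use the construction above, with $a=0$, $b=R$ and $H_{-1}=h$. Whp the empirical distribution function of the thresholds is uniformly within $N^{-1/2}\ln N$ of $1-e^{-y}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. On that event,
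$$\lambda_t:=H_{t+1}-H_t=R(1-e^{-H_t})-H_t+e_t,\qquad 0<e_t\le2h .$$
So $H_t$ increases to $y_*+O(N^{-\alpha/2})$, where $y_*>0$ solves $y_*=R(1-e^{-y_*})$. Moreover,
$$\Phi=O(N)+(1+o(1))N\sum_{t\ge-1}e^{-H_t}\min\{1,L\lambda_t\}.$$

In case (i), put $\varepsilon=R-1$, so that $y_*\sim2\varepsilon$, and write $H_t=\varepsilon(1+v_t)$. Fix a small $\theta>0$, and call the steps with $|v_t|\le1-\theta$ *main*. On them, $L\lambda_t\sim x^2(1-v_t^2)$ and $\lambda_t=o(\varepsilon)$. The other steps contribute $O(\theta\varepsilon L)$ to the sum. The main steps form a Riemann sum, and letting $\theta\to0$ gives
$$\Phi\sim N\varepsilon L\int_{-1}^1\min\Big\{1,\frac1{x^2(1-v^2)}\Big\}\,dv=2\sqrt{2L}\,\psi(x)N=T^*.$$

In case (ii), call the steps with $1/L\le H_t\le y_*-1/L$ *main*. The others contribute $O(N)$ to $\Phi$. Main steps have $L\lambda_t=\Omega(1)$, and all but $O(1)$ of them have $L\lambda_t\ge1$.

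While $H_t\le\theta$, each main step multiplies $H_t$ by $R+O(\theta)$ and has $e^{-H_t}=1-O(\theta)$. Once $y_*-H_t\le\theta$, each main step multiplies this gap by $Rs+O(\theta)$ and has $e^{-H_t}=s+O(\theta)$. There are $O_\theta(1)$ steps in between. Hence $\Phi\sim c(R)N\ln L\sim T^*$.

In both cases all but $O(1)$ main steps correspond to eligible days, so Lemma 3 gives the lower bound.

For the upper bound, use the design of Lemma 2 with a small $\eta$. Reduce $\Delta$ to $\lceil(1+\eta)\log_2N\rceil$ in rounds whose pooled priors sum to at least $N/\ln^3N$. There are at most $\ln^3N$ such rounds in expectation, and each fails with probability $O(N^{-\eta})$. They include every main step on which pooling is used.

By (2) and (9), whp the total is at most $(1+\eta)^3T^*$. Stop the policy if it would exceed this number, and let $\eta\to0$ slowly. ∎

**Remark 1.** Theorem 1 of [1] shows that lowering priors that are at most $1/2$ can only make a round easier. No such monotonicity holds for the transmission probabilities of a whole epidemic. Lowering $R$ from $2$ to $1+1/\sqrt{\ln N}$ reduces the number of infections from $\Theta(N)$ to $o(N)$, yet multiplies the cost by an unbounded factor.

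**Remark 2.** The network that attains $N\log^{3/4}N$ is driven by long, thin chains of transmission. The main step in the proof of Lemma 6 shows that such chains carry little weight in the block model.

## V. Numerical results

The following values are evaluations of the formulas in Theorem 3. They are asymptotic constants, and no simulation is involved.

| $x$ | 0.5 | 1 | 1.211 | 2 | 4 |
|---|---|---|---|---|---|
| $T^*/(N\sqrt{\ln N})$ | 2.04 | 4.08 | 4.31 | 3.78 | 2.62 |

The derivative of $\psi(\cosh u)$ has the sign of $1+e^{-2u}-2u$ for $u>0$. So $\psi$ has a unique maximum, at $u\approx0.639$. This corresponds to $R\approx1+1.187/\sqrt{\ln N}$ and $T^*\approx4.307\,N\sqrt{\ln N}$.

For fixed $R$, we get $c(1.5)\approx3.36$, $c(2)\approx1.67$ and $c(3)\approx0.94$.

## VI. Conclusions and open questions

The total cost of error-free daily testing is controlled by how thinly an epidemic can spread an individual's risk over time. In the worst case it is $N$ times a power of $\log N$. The exponent is $1$ for directed networks, $3/4$ for symmetric networks and $1/2$ for the block model.

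We do not know whether some community structure raises the constant above the well-mixed value $4.307$. It is also open how the exponent changes when the communities are hidden from the policy, or when the tests are noisy.

## Appendix A. Proof of Lemma 5

Let $O_v$ be the event that the cluster of $v$ has no $H$-seed. These events are independent across communities. Take $u\ne v$ in the same community. The probability that $O_u$ holds and $v$ lies in the cluster of $u$ is at most $\mathbb E[Xe^{-HX}]/(C-1)$.

Next, condition on the cluster of $u$ being a seedless set $K\not\ni v$. The probability of $O_v$ is then the unconditional probability that $v$ reaches no seed once $K$ is deleted. This exceeds $\mathbb P(O_v)$ by at most the probability that a uniformly chosen shortest path from $v$ to the seeds exists and meets $K$. By symmetry, that probability is at most $|K|\,\mathbb E[d;d<\infty]/(C-1)$.

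Since $\mathbb P(n<d<\infty)\le e^{-H(n+1)}$, we have $\mathbb E[d;d<\infty]\le1/H$. Therefore
$$\operatorname{Cov}(1_{O_u},1_{O_v})\le\frac{(1+1/H)\,\mathbb E[Xe^{-HX}]}{C-1}\le\frac{1+1/H}{H(C-1)} .$$
Summing the variances and covariances proves the lemma. ∎

## Appendix B. Proof of Lemma 6

Explore the cluster of the fixed individual breadth first. Let $M_n$ be the size of generation $n$, and put
$$V_n=M_0+\dots+M_n,\qquad w_n=e^{-HV_n}-e^{-HX}.$$
Then $\mathbb Ew_n=\mathbb P(n<d<\infty)$. Dropping the argument $H$, we have $U=\zeta+U_0$ with $U_0=\sum_n\mathbb Ew_n$. Also
$$\sum_nM_nw_n\le\int_0^X(e^{-Hx}-e^{-HX})\,dx\le\frac{(1-e^{-HX})^2}{H}.\tag{10}$$

If $\gamma>1/64$, then (10) gives $U_0\le Q/H$. Moreover $\zeta\le Q/(1-e^{-H})\le(1+1/H)Q$ and $H\le\gamma$. This proves the lemma in that case.

Now let $\gamma\le1/64$ and $m=\lfloor1/(64\gamma)\rfloor$. We have $\rho\le1+\gamma$ and $\zeta\ge H/\beta\ge H/\gamma$. For $n<16m$,
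$$\mathbb P(d\le n)\le H\,\mathbb EV_n\le H(n+1)e^{\gamma n}\le\zeta/2 .$$
Hence $U_0\ge8m\zeta$.

Split $\mathbb Ew_n=w_n^-+w_n^+$ according to whether $M_n\le m/12$ or $M_n>m/12$. We claim that
$$w_{n+m}^-\le\tfrac12w_n^-+w_n^+.\tag{11}$$
Condition on the exploration through generation $n$, with $M_n=i$ and $s=C-V_n$ unexplored vertices. Let $Y_s$ be the number of vertices connected to a seed in a local random graph on $s$ vertices. The conditional mean of $w_n$ is $e^{-HV_n}f(i,s)$, where
$$f(i,s)=\mathbb E(1-e^{-aiY_s}).$$
This function is nondecreasing in both arguments, is concave in real $i$, and vanishes at $i=0$.

The survival probabilities of a Poisson$(\rho)$ branching process satisfy $\pi_{k+1}=1-e^{-\rho\pi_k}\le\rho\pi_k/(1+\rho\pi_k/2)$. Taking reciprocals and iterating gives $\pi_m\le2(1+\gamma)^m/m\le6/m$. So the exploration survives $m$ more generations with probability at most $6i/m$.

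If $1\le i\le m/12$, the conditional contribution to $w^-_{n+m}$ is therefore at most
$$e^{-HV_n}\frac{6i}{m}f(m/12,s)\le\tfrac12e^{-HV_n}f(i,s),$$
by concavity. For other $i$, use $w_{n+m}\le w_n$. This proves (11).

Sum (11) over $n$, using $w_n^-\le\zeta$ for $n<m$. This gives
$$U_0\le2m\zeta+3\sum_nw_n^+\le U_0/4+3\sum_nw_n^+.$$
By (10), $\sum_nw_n^+\le12Q/(mH)$. Hence $U\le2U_0\lesssim\gamma Q/H$. ∎

## Appendix C. Proof of Lemma 7

The statement concerns only the law of the epidemic, so we may use Sellke's construction for local contacts as well. In a given community, let $\nu(y)$ count the thresholds that are at most $y$, and put $S(y)=C-\nu(y)$. Define its cumulative pressure by
$$y_{-1}=h,\qquad y_t=H_t+a\nu(y_{t-1}).$$
Then $\nu(y_{t-1})$ of its members are infected by day $t$. Its contribution to $F_{t+1}$ is at most $S(y_{t-1})\min\{1,L(y_t-y_{t-1})\}$. Call $t$ *fast* if $y_{t+1}-y_{t-1}>\delta$, and *slow* otherwise.

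**Fast steps.** Each interval $[i\delta,(i+1)\delta)$ contains $y_{t-1}$ for at most two fast $t$. So the fast steps contribute at most
$$2C+\frac2\delta\int_0^{y_\infty}S(y)\,dy .$$
A susceptible individual facing a pressure increment $\lambda$ adds $\min\{\mathrm{Exp}(1),\lambda\}$ to the integral. The mean of this is $1-e^{-\lambda}$, its probability of infection. Hence the integrals, summed over communities, have expectation $N\,\mathbb EZ_\infty$.

**Slow steps.** Put $W(y)=y-a\nu(y)$. For $y\in[y_{t-1},y_t]$,
$$H_{t+1}-(y_{t+1}-y_{t-1})=y_{t-1}-a\nu(y_t)\le W(y)\le y_t-a\nu(y_{t-1})=H_t .$$
Throughout a slow step with $H_t\in J$, therefore, $W$ lies in $J'=J+[-\delta,0]$. The expected contribution of these steps is at most
$$CL\ \mathbb E\,\mathrm{Leb}\{y\ge0:W(y)\in J'\}=CL\int_{J'}\sum_k\mathbb P\big(\nu(\ell+ak)=k\big)\,d\ell ,$$
where the sum runs over $0\le k\le C$ with $\ell+ak\ge0$. The set $J'$ has measure at most $6\delta$. It remains to show that the sum is $\lesssim1/g$ for every $\ell\ge-g^2/64$.

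**The binomial sum.** Put $p(x)=1-e^{-\ell-\rho x}$, so that $\nu(\ell+ak)\sim\mathrm{Bin}(C,p(k/C))$. The function $p(x)-x$ is concave and is negative at $1$. It is positive at $g/2$, because $\ell+\rho g/2>g/2+g^2/4\ge-\ln(1-g/2)$.

Let $x_2\in(g/2,1)$ be its largest root. Then
$$p(x_2/2)-\frac{x_2}2=1-\frac{x_2}2-e^{-\ell/2}\sqrt{1-x_2}\ge\frac{x_2^2}8-\frac{g^2}{64}\ge\frac{x_2^2}{16}.$$
Let $x_1$ be the root in $[0,x_2/2]$, or $0$ if there is none. Concavity gives
$$|p(x)-x|\ge\frac g{16}\min_i|x-x_i|\qquad(0\le x\le1).\tag{12}$$

For $p,x,x',\kappa\in[0,1]$, the inequality $|p-x|\ge\kappa|x-x'|$ implies
$$|\sqrt p-\sqrt x|\ge\sqrt{x+\kappa|x-x'|}-\sqrt x\ge\frac\kappa3|\sqrt x-\sqrt{x'}|.\tag{13}$$
The same holds with $1-p,\ 1-x,\ 1-x'$ in place of $p,x,x'$.

Let $0<k<C$, $x=k/C$ and $p=p(x)$. Use Stirling's formula and the lower bound on relative entropy by squared Hellinger distance:
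$$\mathbb P(\mathrm{Bin}(C,p)=k)\lesssim\frac{e^{-C(\sqrt p-\sqrt x)^2}}{\sqrt k}+\frac{e^{-C(\sqrt{1-p}-\sqrt{1-x})^2}}{\sqrt{C-k}} .$$
By (12) and (13), the sum over these $k$ is bounded by a constant times four sums of the form
$$\sum_{k\ge1}k^{-1/2}\exp\big(-(g/48)^2(\sqrt k-w)^2\big),\qquad w\ge0.$$
Each of these is $\lesssim1/g$, because the weights $k^{-1/2}$ total $O(1)$ on every unit interval of $\sqrt k$. The terms $k=0$ and $k=C$ add at most $2$. Summing the fast and slow contributions over all communities proves the lemma. ∎
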